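# Uniform Laws of Large Numbers under Strong Mixing and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vapnik–Chervonenkis theorem bounds the number of independent observations needed to estimate the probabilities of all sets in a family at once. Such bounds have long been known to survive for β-mixing observations. We determine whether they survive under Rosenblatt's weaker condition of strong (α-)mixing. For VC families they do not: a family of VC dimension 2 can converge arbitrarily slowly along an exponentially mixing stationary sequence. For families of finite *Littlestone dimension* $d$, distribution-free bounds hold at every speed of mixing. If the mixing coefficients are $O(k^{-a})$ for some $a>1$, then Donsker's theorem holds, and so does the optimal error bound $O(\sqrt{\mathrm{VC}/n})$ after a burn-in controlled by $d$. Under exponential mixing the worst-case burn-in is $2^{\Theta(d)}$.

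The proof uses covers resembling those built by Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev (2021) for adversarial sampling. It also gives a sharp maximal inequality for strongly mixing sums. As an application, we remove the trade-off between dimension and mixing speed from the central limit theorem of Andrews and Pollard (1994) for classes with polynomial bracketing numbers.

## 1 Introduction

Data collected over time are rarely independent. A common substitute for independence is to assume that the past says little about the distant future. The weakest of the classical assumptions of this kind is *strong mixing* [Ros56]. Its consequences for a single average are well understood [Rio17].

Statistical procedures, however, usually compare many averages. A learner that picks the best classifier on a time series needs the empirical errors of all candidates to be accurate simultaneously. This paper asks which combinatorial assumption on the candidates guarantees that.

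### 1.1 The Strong Mixing Model

For σ-fields $\mathcal A,\mathcal B$, let
$$\mathrm{mix}(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}\big|\Pr[A\cap B]-\Pr[A]\Pr[B]\big|.$$
A *profile* is a non-increasing function $\alpha:\{0,1,\dots\}\to[0,1]$ with $\alpha(0)=1$. Throughout, $X_1,X_2,\dots$ is a finite or infinite sequence of random points of a domain $\mathcal X$, all with the same law $P$. The sequence *has profile $\alpha$* if
$$\mathrm{mix}\big(\sigma(X_s:s\le t),\ \sigma(X_s:s\ge t+k)\big)\le\alpha(k)\qquad\text{for all }t,k\ge1 .$$
Stationarity is assumed only where stated.

**Uniform Laws of Large Numbers.** Let $\mathcal E$ be a family of measurable subsets of $\mathcal X$. All families are countable, to avoid questions of measurability. The quantity of interest is
$$\Delta_n=\sup_{E\in\mathcal E}\Big|\frac{|\{t\le n:X_t\in E\}|}{n}-P(E)\Big| .$$

**Question (Main Question).** *Can $\mathbb E\Delta_n$ be bounded, by a quantity tending to zero, in terms of the profile and the VC dimension alone? If not, does another combinatorial dimension give such a bound, and at what rate?*

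**What Is Known under Stronger Assumptions.** For independent points, $\mathbb E\Delta_n=O(\sqrt{\mathrm{VC}(\mathcal E)/n})$, and this is optimal [Tal94]. Under β-mixing, distant blocks can be coupled with independent copies of themselves, which transfers rates and central limit theorems to VC families [Yu94, AY94]. Strong mixing provides no such coupling; see [Vid03] for a discussion of the two conditions in learning theory. Adams and Nobel [AN10] proved that $\Delta_n\to0$ for VC families along every stationary ergodic sequence, but their theorem gives no rate. To our knowledge, the quantitative question has remained open.

**The Answer in Brief.** The VC dimension gives no rate. The Littlestone dimension, which characterizes online learning, restores the classical one.

## 2 Main Results

Throughout, $1\le v\le d$ are integers with $\mathrm{VC}(\mathcal E)\le v$ and $\mathrm{Ldim}(\mathcal E)\le d$. The Littlestone dimension $\mathrm{Ldim}$ is defined in Section 5.1.

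### 2.1 Laws of Large Numbers under Strong Mixing

Say that $\mathcal E$ satisfies a *strongly mixing uniform law* if, for every profile tending to zero, $\mathbb E\Delta_n\to0$ uniformly over all sequences with that profile.

**Theorem 2.1 (Qualitative Answer).** *Every family of finite Littlestone dimension satisfies a strongly mixing uniform law. Some family of VC dimension 2 does not.*

This follows from Theorems 2.3 and 2.4. Our main quantitative result recovers the rate of independent sampling.

**Theorem 2.2 (The Optimal Rate).**

1. *If $\alpha(k)\le Ak^{-a}$ with $a>1$, then there is $C=C(a,A)$ such that*
$$\mathbb E\Delta_n\le C\sqrt{v/n}\qquad\text{for all }n\ge2^{Cd^2}.$$
2. *If $\alpha(k)\le Ae^{-bk}$ with $b>0$, then there is $C=C(b,A)$ such that, for all $n$,*
$$\mathbb E\Delta_n\le C\sqrt{\frac vn}+\frac{2^{Cd}\log^3(2n)}{n}.$$
*In particular, the optimal rate holds from $n=2^{O(d)}$ on.*

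The condition $a>1$ does not depend on the dimension. Slower profiles are covered by the next theorem. Let $g_n$ be the least positive integer $g$ with $n\sum_{k=0}^{g-1}\alpha(k)\le g^2$, and put $r_n=g_n/n\le1$.

**Theorem 2.3 (Arbitrary Profiles).** *For a universal constant $C$,*
$$\mathbb E\Delta_n\le r_n\exp\Big(Cd\sqrt{d+\log(1/r_n)}\Big).$$

If $\alpha(k)\to0$, then the averages of $\alpha$ tend to zero, and hence $r_n\to0$. For example, $\alpha(k)\asymp k^{-a}$ with $a<1$ gives the bound $n^{-a/(1+a)+o(1)}$.

#### 2.1.1 Lower Bounds

**Theorem 2.4 (No Rate for VC Families).** *There is a family of VC dimension 2 with the following properties.*

1. *For every $n$, some stationary reversible Markov chain with profile $2^{-k}$ has $\mathbb E\Delta_n\ge1/2$.*
2. *For every sequence $\delta_n\to0$, some stationary sequence with profile $2^{-k}$ has $\mathbb E\Delta_n\ge\delta_n$ for all large $n$.*

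The exponential burn-in is also unavoidable. Consider the hyperplanes of the $d$-dimensional projective space over $\mathbb F_q$. They have Littlestone dimension at most $d$, and each contains at most a $1/q$ fraction of the points.

**Theorem 2.5 (Exponential Burn-In).** *For every $d\ge2$ and prime power $q$, there is a sequence of $2^{d-1}$ random points of this space, each uniformly distributed, that always lie on a common hyperplane and satisfy*
$$\mathrm{mix}\big(\sigma(X_s:s\le t),\sigma(X_s:s>t)\big)\le d^2/\sqrt q\qquad\text{for all }t.$$

For large $q$ this sequence has profile $2^{-k}$, yet $\Delta_n\ge1/2$ at $n=2^{d-1}$.

These results have two limits. First, finite Littlestone dimension is not necessary for a strongly mixing uniform law: thresholds satisfy one by bracketing. Second, for polynomial profiles we do not determine the burn-in between $2^{\Omega(d)}$ and $2^{O(d^2)}$. Note also that the sequence in Theorem 2.5 is not stationary.

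### 2.2 Central Limit Theorems

A class $F$ of $[0,1]$-valued functions has *polynomial bracketing* if, for some $w\ge1$ and every $j\ge0$, it is covered by at most $2^{w(j+1)}$ brackets $\{f:l\le f\le u\}$ with $P(u-l)\le2^{-j}$. Here $Pf=\int f\,dP$.

**Theorem 2.6 (Donsker's Theorem under Strong Mixing).** *Let $(X_t)$ be stationary with $\alpha(k)=O(k^{-a})$ for some $a>1$. Let $F$ be either the class of indicators of a family of finite Littlestone dimension, or a class with polynomial bracketing. Then the process*
$$f\mapsto n^{-1/2}\sum_{t\le n}(f(X_t)-Pf)$$
*converges weakly in $\ell^\infty(F)$ to a centered Gaussian process.*

For bracketing classes, the earlier theorems known to us need $a$ to grow with $w$ [AP94, BH05]. The threshold $1$ cannot be lowered, since for $a<1$ the central limit theorem can fail for one bounded function [Dav73].

### 2.3 Applications and Extensions

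**A Sharp Maximal Inequality.** Let $S^*(f)$ be the maximum of $|\sum_{t\in I}(f(X_t)-Pf)|$ over intervals $I\subseteq[n]$. Under polynomial mixing these sums have polynomial tails, so a union bound over $N$ functions loses a power of $N$. The true loss is smaller than every power.

**Theorem 2.7.** *Let $F$ consist of $N$ functions into $[-1,1]$. For a universal constant $C$ and every integer $1\le g\le n$,*
$$\mathbb E\max_{f\in F}S^*(f)\le e^{C\sqrt{\log2N}}\,\log\frac{en}g\,\Big(\max_{f\in F}\mathbb ES^*(f)+g+n\alpha(g)\Big).$$
*The factor $e^{C\sqrt{\log 2N}}$ is optimal up to the value of $C$.*

**Learning from Dependent Data.** The error sets $\{(x,y):\mathbf 1_E(x)\ne y\}$ have the same VC and Littlestone dimensions as $\mathcal E$. So on labelled examples satisfying the assumptions of Theorem 2.2, empirical risk minimization has expected excess risk $O(\sqrt{v/n})$ after the burn-in.

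## 3 Technical Overview

### 3.1 Upper Bounds

Approximate each $E\in\mathcal E$ by a member of a fine net in $L_1(P)$. The net is finite and can be handled by chaining. What remains is to show that no set of tiny measure, of the form $E\triangle E'$, contains many of the observations. For independent points this follows from symmetrization. Under strong mixing it is false for VC families.

Alon et al. [ABDMNY21] faced a similar failure of the classical argument, caused by an adaptive adversary. Their *fractional covers* are built in two steps: draw a small random subsample, then cover the family on that subsample by Littlestone majority votes. The size of such a cover does not depend on the length of the stream. Our covers have a similar two-step form.

**Step 1: A Random Subsample.** Cut time into blocks and keep one random point from each. A set that contains many observations probably contains many kept points. All later counts then depend on the number of blocks rather than on $n$. This is what lets us treat arbitrarily slow mixing.

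**Step 2: Covers That Can Be Computed from Either Side.** In [ABDMNY21] a majority vote must be computable from the past, so that martingale bounds apply. Strong mixing only restricts what the past and the future can *both* know. We therefore need the very same vote to be computable from several disjoint time windows. An irreducibility argument from private learning [GGKM21a, Lyu25] provides this.

**Step 3: Recurrence Is Unlikely.** Suppose the past and the future each name a list of at most $M$ objects, and no fixed object is likely to be named. By Grothendieck's inequality, the two lists share few objects compared with $M$. Hence the objects named in $2^{j+1}$ separate windows are a small fraction of those named in $2^j$ windows. Iterating $J$ times replaces the factor $N$ of a union bound by $JN^{1/J}$. This step also proves Theorem 2.7, and it is the reason that $a>1$ suffices in every dimension.

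### 3.2 Lower Bounds

A random walk on an expander of large girth mixes quickly. Yet it traces a short path, and short paths form a family of VC dimension 2. For the exponential burn-in, we pass a hyperplane down a binary tree, losing one dimension at each level. Across any cut, the past and the future see disjoint parts of a random flag, and these parts are almost uncorrelated.

## 4 Related Work

### 4.1 Empirical Processes of Dependent Data

For β-mixing sequences, uniform laws appear in [ND93, Yu94], and functional central limit theorems in [AY94, DMR95]. Under strong mixing, the general results known to us rely on bracketing [AP94, BH05]. Rio [Rio17, Chapter 7] obtained the dimension-free condition $a>1$ for the orthants of Euclidean space. Theorem 2.6 extends it to all classes with polynomial bracketing.

Bracketing cannot give Theorems 2.1–2.3. Already for lines in finite projective planes, the bracketing numbers at a fixed scale are unbounded; see [vH13].

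### 4.2 Online and Private Learning

The Littlestone dimension and the associated majority vote come from [Lit88]. Covers made of such votes were introduced in [BPS09]. Their fractional versions, whose size is independent of the horizon, are due to [ABDMNY21], and were extended to real-valued classes in [BDR21]. Those works control martingale sums. Here the sums are centered by the fixed law $P$ and are not martingales.

Lemma 8.1 is a variant of the irreducibility method of Ghazi, Golowich, Kumar and Manurangsi [GGKM21a] and of Lyu's essential hypotheses [Lyu25]. We include a proof of the form we need.

## 5 Preliminaries

### 5.1 Basic Definitions: Littlestone Dimension and Majority Votes

Consider a complete binary tree whose internal nodes are labelled by points. A family $U$ *shatters* it if, for every root-to-leaf path, some member of $U$ contains the label of a node on the path exactly when the path turns right there. The largest depth of a shattered tree is $\mathrm{Ldim}(U)$, and $\mathrm{Ldim}(\emptyset)=-1$.

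For $U\neq\emptyset$, the *majority vote* $\mathrm{Lmaj}(U)$ is the set of points $x$ for which $\{E\in U:x\in E\}$ has the same dimension as $U$. The members containing $x$ and the members avoiding $x$ cannot both have full dimension. Hence, for every $x$,
$$\mathrm{Ldim}\big(\{E\in U:E\text{ and }\mathrm{Lmaj}(U)\text{ disagree at }x\}\big)<\mathrm{Ldim}(U).\tag{1}$$

We use four known facts about a family with VC dimension at most $v$ and Littlestone dimension at most $d$.

* **(F1)** It has at most $\binom m{\le v}\le(m+1)^v$ traces on $m$ points (the Sauer–Shelah–Perles lemma).
* **(F2)** For every $P$ and $j\ge0$, it has a subfamily of size at most $2^{5v(j+1)}$ that approximates every member within $2^{-j}$ in $L_1(P)$ [Hau95].
* **(F3)** For every probability measure, some set of at most $C_0v$ points of the support meets every member of measure at least $1/2$. Here $C_0$ is a universal integer [HW87].
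* **(F4)** The symmetric differences of pairs of members have VC dimension at most $10v$ and Littlestone dimension at most $10d$ (compare [GGKM21b]).

To check the constants in (F4), recall that on sequences of length $s$, some $\binom s{\le d}$ deterministic online prediction rules reproduce the labels of all members [BPS09; ABDMNY21, Lemma 9.3]. Pairs of these rules reproduce all symmetric differences. A shattered tree of depth $s$ requires $2^s$ rules, while $\binom{10d}{\le d}^2\le(10e)^{2d}<2^{10d}$. The VC bound follows from (F1) in the same way.

### 5.2 Notation

The letter $C$ denotes a constant that may change from line to line. It is universal, except that under an assumption on the profile it may depend on $a,b,A$. Sets are identified with their indicators. We write
$$S(f)=\sum_{t\le n}(f(X_t)-Pf),\qquad\Lambda(g,\eta)=\sum_{k=0}^{g-1}\min\{\alpha(k),\eta\}.$$

Our bounds on expected suprema over $\mathcal E$ depend on the family only through $v$ and $d$. By monotone convergence, it suffices to prove them for finite $\mathcal E$. Identifying points that lie in the same members, we may then take $\mathcal X$ finite too.

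### 5.3 Blocking

The following estimate is standard. It is proved in Appendix A.

**Lemma 5.1.** *Let $F$ consist of $N$ functions into $[-1,1]$ with $P|f|\le\eta$. For every integer $1\le g\le n$,*
$$\mathbb E\max_{f\in F}S^*(f)\le C\Big(\sqrt{n\Lambda(g,\eta)\log2N}+g\log2N+Nn\alpha(g)\Big).$$

## 6 Rates of Convergence

This section derives Theorems 2.2, 2.3 and 2.6 from Theorem 2.7, proved in Section 7, and the following lemma, proved in Section 8.

**Lemma 6.1 (Small Sets Are Rarely Visited).** *Let $\mathcal D$ be a family on a finite domain with $\mathrm{VC}(\mathcal D)\le v$, $\mathrm{Ldim}(\mathcal D)\le d$, and $P(D)\le\eta$ for all $D\in\mathcal D$. Let $R=\max_{D\in\mathcal D}|\{t\le n:X_t\in D\}|$. For all integers $1\le g\le n$ and $J\ge1$,*
$$\mathbb ER\le C\,2^{J(d+1)}\Big(g+JN^{1/J}\,n\big(\eta+\alpha(g)\big)\log\frac{en}g\Big),\qquad N=2^{Cd^2}\Big(\frac ng\Big)^{v+2}.\tag{2}$$

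Taking $J=\lceil\sqrt{d+\log(n/g)}\rceil$ gives
$$\mathbb ER\le e^{Cd\sqrt{d+\log(n/g)}}\big(g+n\eta+n\alpha(g)\big).\tag{3}$$

Put $w=5v$. For $f\in\mathcal E$, let $\pi_jf$ be its approximation from (F2), and let $\pi_{-1}f=0$. Define
$$\mathrm{Res}_j=\sup_f|S(f-\pi_jf)| .$$
Let $\mathcal D$ consist of the sets $E\triangle E'$ of measure at most $2^{-j}$, with $E,E'\in\mathcal E$. Then $\mathrm{Res}_j\le R+n2^{-j}$. By (F4), *the bounds (2) and (3) therefore hold for $\mathbb E\,\mathrm{Res}_j$, with $\eta=2^{-j}$ and with $(10v,10d)$ in place of $(v,d)$.*

**Proof of Theorem 2.3.** Take $g=g_n$ and $j=\lceil\log_2(1/r_n)\rceil$. Then
$$\sqrt{n\Lambda(g,1)}\le g,\qquad n\alpha(g)\le n\Lambda(g,1)/g\le g,\qquad n2^{-j}\le g.$$
Lemma 5.1 with $N=1$ gives $\mathbb ES^*(f)\le Cg$ for every $f$. By Theorem 2.7,
$$\mathbb E\max_f|S(\pi_jf)|\le Cg\,e^{C\sqrt{v(j+1)}}\log(e/r_n).$$
By (3), $\mathbb E\,\mathrm{Res}_j\le g\,e^{Cd\sqrt{d+\log(1/r_n)}}$. Add the two bounds and divide by $n$. ∎

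### 6.1 Chaining

A *link set of level $j$* is a set of at most $N_j=2^{2w(j+1)}$ functions into $[-1,1]$, each with $P|f|\le3\cdot2^{-j}$. The differences $\pi_jf-\pi_{j-1}f$ form such a set. For every $j_*\ge0$,
$$\sup_f|S(f)|\le\sum_{j=0}^{j_*}\max_f|S(\pi_jf-\pi_{j-1}f)|+\mathrm{Res}_{j_*}.\tag{4}$$

**Lemma 6.2.** *Suppose $\alpha(k)\le Ak^{-a}$ with $a>1$, and put $\kappa=\frac12-\frac1{1+a}>0$. There is $C_1=C_1(a,A)$ such that the following holds for all $w\ge1$, $n\ge2^{C_1w^2}$ and $0\le j\le\lceil\log_2n\rceil$. Every link set $G$ of level $j$ satisfies*
$$\mathbb E\max_{f\in G}|S(f)|\le C\sqrt{wn}\;2^{-\kappa j/2}.$$

*Proof.* Let $g=\lceil n^{1/(1+a)}\rceil$. Since $\sum_k\min\{\alpha(k),\eta\}\le C\eta^{1-1/a}$ and $\kappa\le\frac{a-1}{2a}$, we have
$$g+n\alpha(g)\le Cn^{1/2-\kappa},\qquad\sqrt{\Lambda(g,3\cdot2^{-j})}\le C2^{-\kappa j},\qquad n^{-\kappa}\le C2^{-\kappa j}.\tag{5}$$

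Suppose first that $N_j\le n^{\kappa/2}$. Lemma 5.1 bounds the expectation by
$$C\sqrt n\big(\sqrt{w(j+1)}\,2^{-\kappa j}+n^{-\kappa/2}\big),$$
which suffices.

Otherwise,
$$j+1>\frac{\kappa\log_2n}{4w}\ge\frac\kappa4\sqrt{C_1\log_2n}\ge\frac\kappa4C_1w .$$
For large $C_1$, these inequalities give $e^{C\sqrt{\log2N_j}}\log(en)\le C2^{\kappa j/2}$. Lemma 5.1 with $N=1$ and (5) give
$$\max_{f\in G}\mathbb ES^*(f)+g+n\alpha(g)\le C\sqrt n\,2^{-\kappa j}.$$
Theorem 2.7 completes the proof. ∎

**Proof of Theorem 2.2, part 1.** Take $j_*=\lceil\log_2n\rceil$ in (4). By Lemma 6.2, the sum has expectation at most $C\sqrt{vn}$. By (3) with $g=\lceil n^{1/(1+a)}\rceil$,
$$\mathbb E\,\mathrm{Res}_{j_*}\le Cn^{1/2-\kappa}e^{Cd\sqrt{d+\log n}}\le n^{1/2-\kappa/2},\tag{6}$$
once $\log n$ exceeds a large multiple of $d^2$. ∎

**Proof of Theorem 2.2, part 2.** The number $N$ in (2), for the parameters $(10v,10d)$, is at most $N'=2^{Cd^2}n^{10v+2}$. Let $j_*=\lceil\log_2(n^2N')\rceil$, and let $g$ be the least positive integer with $\alpha(g)\le1/(n^2N'N_{j_*})$. Then
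$$j_*\le Cd^2\log(2n),\qquad g\le Cd^3\log(2n).$$
If $g>n$, the claimed bound exceeds $1$. So assume $g\le n$.

Here $\Lambda(g,\eta)\le C\sqrt\eta$. By Lemma 5.1, the sum in (4) has expectation at most
$$C\sum_{j\le j_*}\Big(\sqrt{nw(j+1)}\,2^{-j/4}+gw(j+1)+1\Big)\le C\sqrt{vn}+Cd^8\log^3(2n).$$
By (2) with $J=1$, $\mathbb E\,\mathrm{Res}_{j_*}\le C2^{10d}g$. Adding these bounds proves the claim. ∎

### 6.2 Proof of Theorem 2.6

The finite-dimensional distributions converge by Ibragimov's central limit theorem, which applies to bounded stationary sequences with $\sum_k\alpha(k)<\infty$ [Ibr62]. In both cases $F$ is totally bounded in $L_1(P)$. By [VW96, Theorems 1.5.4 and 1.5.7], it remains to prove asymptotic equicontinuity.

In the bracketing case, we may assume that $0\le l\le u\le1$ for all brackets. Let $\pi_jf$ be the lower end of a bracket of level $j$ containing $f$, and define $\mathrm{Res}_j$ as before.

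Let $j_*=\lceil\log_2n\rceil$ and fix $i$. The functions $\pi_if-\pi_if'$ with $P|f-f'|\le2^{-i}$ form a link set of level $i$. Chaining from level $i$ and applying Lemma 6.2, we get for large $n$
$$\mathbb E\sup_{P|f-f'|\le2^{-i}}|S(f)-S(f')|\le C\sqrt{wn}\,2^{-\kappa i/2}+2\,\mathbb E\,\mathrm{Res}_{j_*}.$$

In both cases $\mathbb E\,\mathrm{Res}_{j_*}=O(n^{1/2-\kappa/2})$. For Littlestone families this is (6). For brackets of level $j_*$, we have $|S(f-l)|\le|S(u-l)|+2$, and the functions $u-l$ form a link set of level $j_*$, so Lemma 6.2 applies. Divide by $\sqrt n$, let $n\to\infty$, and then let $i\to\infty$. ∎

## 7 Recurrence

We begin with a case of the covariance inequality for Hilbert-valued variables [DP82].

**Lemma 7.1.** *Let $A,B$ be random subsets of a finite set $\mathcal H$, each of size at most $M$, with $\mathrm{mix}(\sigma(A),\sigma(B))\le\gamma$. Then*
$$\mathbb E|A\cap B|\le\sum_{h\in\mathcal H}\Pr[h\in A]\Pr[h\in B]+8M\gamma .$$

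*Proof.* Let $c_{ab}=\Pr[A=a,B=b]-\Pr[A=a]\Pr[B=b]$. For all signs $s_a,t_b$ we have $|\sum c_{ab}s_at_b|\le4\gamma$. The indicator vectors of $a$ and $b$ have length at most $\sqrt M$ and inner product $|a\cap b|$. Grothendieck's inequality, whose constant is less than $2$ [Kri79], gives $\sum c_{ab}|a\cap b|\le8M\gamma$. ∎

Now let $Y_1,\dots,Y_m$ be random elements with
$$\mathrm{mix}\big(\sigma(Y_1,\dots,Y_i),\sigma(Y_{i+2},\dots,Y_m)\big)\le\gamma\qquad\text{for all }i.$$
Suppose that each interval $I\subseteq[m]$ has a list $L(I)\subseteq\mathcal H$ that is a function of $(Y_i)_{i\in I}$. Put $L=\bigcup_IL(I)$. Two intervals are *separated* if at least one index lies strictly between them. An object $h$ *recurs $K$ times* if it belongs to the lists of $K$ pairwise separated intervals.

**Lemma 7.2 (Recurrence Lemma).** *Suppose that $|L|\le N$ always, where $N\ge1$, and that $\Pr[h\in L]\le p$ for every $h$. Then for every integer $J\ge1$,*
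$$\Pr[\text{some }h\text{ recurs }2^J\text{ times}]\le JN^{1/J}(p+8m\gamma).$$

*Proof.* Let $W_j$ be the number of objects that recur $2^j$ times. We claim that for every $M>0$,
$$\mathbb E\big[W_{j+1}\mathbf 1\{W_j\le M\}\big]\le M(p+8m\gamma).\tag{7}$$

Let $A_i$ consist of the objects that recur $2^j$ times within $[1,i]$ but not within $[1,i-1]$. Let $B_i$ consist of those that recur $2^j$ times within $[i+2,m]$. An object that recurs $2^{j+1}$ times lies in $A_i\cap B_i$ for some $i$.

We truncate these sets. Put $A_i'=A_i$ if $|A_1|+\dots+|A_i|\le M$, and $A_i'=\emptyset$ otherwise. Put $B_i'=B_i$ if $|B_i|\le M$, and $B_i'=\emptyset$ otherwise. Then $A_i'$ depends only on $Y_1,\dots,Y_i$, and $B_i'$ depends only on $Y_{i+2},\dots,Y_m$. Moreover, $\sum_i|A_i'|\le M$ always, and nothing is truncated when $W_j\le M$. By Lemma 7.1, the left side of (7) is at most
$$\sum_i\mathbb E|A_i'\cap B_i'|\le\sum_i\big(p\,\mathbb E|A_i'|+8M\gamma\big)\le M(p+8m\gamma).$$

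Now let $M_j=N^{1-j/J}$, so that $W_0\le M_0$ and $M_J=1$. If $W_J\ge1$, take the least $j\ge0$ with $W_{j+1}\ge M_{j+1}$. Then $j<J$ and $W_j\le M_j$. For each $j$, (7) and Markov's inequality give
$$\Pr[W_{j+1}\ge M_{j+1},\ W_j\le M_j]\le N^{1/J}(p+8m\gamma).$$
Summing over $j$ proves the lemma. ∎

### 7.1 Proof of Theorem 2.7

Fix an integer $\ell$ with $g\le\ell\le n$. Cut the sequence into $m\le2n/\ell$ consecutive blocks $Y_i$ of length $\ell$, the last possibly shorter. Let $L(I)$ consist of the $f\in F$ whose centered sum over the blocks in $I$ has absolute value at least $\ell$. Lemma 7.2 applies with $\gamma=\alpha(g)$ and $p=\max_f\mathbb ES^*(f)/\ell$.

Suppose that $f$ does not recur $2^J$ times, and consider any time interval. Its partial end blocks contribute at most $4\ell$ to the centered sum. Scan its whole blocks from left to right. Whenever the running sum reaches $\ell$ in absolute value, close an interval, skip one block, and restart the sum.

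Fewer than $2^J$ intervals are closed. Each of them, together with its skipped block, contributes at most $5\ell$. The unfinished part contributes less than $\ell$. Hence $S^*(f)<5\cdot2^J\ell$.

For $Z=\max_fS^*(f)/(5\cdot2^J)$, we conclude that
$$\Pr[Z\ge\ell]\le JN^{1/J}\,\frac{\max_f\mathbb ES^*(f)+16n\alpha(g)}{\ell}.$$
For any random variable $0\le Z\le n$,
$$\mathbb EZ\le g+\sum_{\ell=g}^n\Pr[Z\ge\ell],\qquad\text{and}\qquad\sum_{\ell=g}^n\frac1\ell\le\log\frac{en}g.\tag{8}$$
Taking $J=\lceil\sqrt{\log2N}\rceil$ proves the inequality. Its optimality is shown at the end of Section 9. ∎

## 8 Covers from Random Subsamples

### 8.1 Canonical Majority Votes

**Lemma 8.1.** *Let $\mathrm{Ldim}(\mathcal D)\le d$, and let $k\ge1$ be an integer. To each nonempty $V\subseteq\mathcal D$ one can assign a rank $r(V)\in\{0,\dots,d\}$ and a nonempty list $\mathcal K(V)$ of subsets of $\mathcal X$ such that:*

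1. *If $U\subseteq V$, then $r(U)\le r(V)$. If the ranks are equal, then $\mathcal K(U)\subseteq\mathcal K(V)$.*
2. *On any set of at most $k$ points, each $H\in\mathcal K(V)$ agrees with some member of $V$.*
3. *$|\mathcal K(V)|\le(k2^d)^d$.*

*Proof.* Put $k_r=k2^{d-r}$, and write $V[H,Z]$ for the members of $V$ that agree with $H$ on $Z$. Call $H$ *$r$-generic for $V$* if
$$\mathrm{Ldim}(V[H,Z])\ge r\qquad\text{whenever }|Z|\le k_r.$$
Every member of $V$ is $0$-generic. Let $r(V)$ be the largest $r$ for which an $r$-generic set exists, and let $\mathcal K(V)$ consist of the $r(V)$-generic sets. Items 1 and 2 are immediate.

For item 3, let $r=r(V)$ and $H\in\mathcal K(V)$. We recover $H$ as a majority vote. Start with $Z=\emptyset$ and maintain $U=V[H,Z]$.

While $s=\mathrm{Ldim}(U)$ exceeds $r$, the set $G=\mathrm{Lmaj}(U)$ is not $s$-generic for $V$. So there is a set $T$ with $|T|\le k_s$ and $\mathrm{Ldim}(V[G,T])<s$. Choose it as a function of $U$ and $V$.

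* If $H$ agrees with $G$ on $T$, add all of $T$ to $Z$.
* Otherwise, add to $Z$ one point of $T$ at which they disagree.

The dimension of $U$ drops in both cases: in the first by the choice of $T$, and in the second by (1).

When the process stops, $\mathrm{Ldim}(U)\le r$ and $|Z|\le\sum_{s=r+1}^dk_s\le k_r-1$. Since $H$ is $r$-generic, $\mathrm{Ldim}(V[H,Z\cup\{x\}])\ge r$ for every point $x$. By (1), this forces $H=\mathrm{Lmaj}(U)$.

There are at most $d$ steps. In each, the new $U$ is determined by the old one and by one of at most $k_s+1\le k2^d$ choices. This proves item 3. ∎

### 8.2 Proof of Lemma 6.1

Fix an integer $\ell$ with $g\le\ell\le n$, and put $K=2^J$ and $M=K^{d+1}$.

**The Subsample.** Cut $[n]$ into $m\le2n/\ell$ blocks of length $\ell$, the last possibly shorter. Choose one time uniformly from each block, independently of everything else, and let $Y_i$ be the point observed at the $i$th chosen time. Let $\Omega$ be the event that some $D\in\mathcal D$ contains $Y_i$ for at least $2M$ indices $i$.

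Condition on a sequence with $R\ge4M\ell$, and let $D$ attain $R$. The number of $i$ with $Y_i\in D$ is a sum of independent indicators with mean $\mu\ge4M\ge16$. By Chebyshev's inequality, it is at least $\mu/2$ with probability at least $1/2$. Therefore
$$\Pr[R\ge4M\ell]\le2\Pr[\Omega].\tag{9}$$
To bound $\Pr[\Omega]$, condition instead on the chosen times. Each $Y_i$ then has law $P$, and the setting of Lemma 7.2 holds with $\gamma=\alpha(g)$.

**The Cover.** Apply Lemma 8.1 with $k=C_0v$. For an interval $I\subseteq[m]$ and $D\in\mathcal D$, let $V_I(D)$ consist of the members of $\mathcal D$ that agree with $D$ on $\{Y_i:i\in I\}$. Define
$$L(I)=\bigcup\big\{\mathcal K(V_I(D)):\ D\in\mathcal D\text{ contains }Y_i\text{ for some }i\in I\big\}.$$
This list is a function of $(Y_i)_{i\in I}$. By (F1) and item 3 of Lemma 8.1,
$$|L|\le m^2(m+1)^v(k2^d)^d\le N .$$

**No Fixed Set Is Likely to Be Listed.** Let $H\in L$. By item 2, $H$ contains some $Y_i$.

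We claim also that $P(H)\le2\eta$. Assume $P(H)>0$, and apply (F3) to the measure $P(\cdot\mid H)$ and the sets $H\setminus D'$, $D'\in\mathcal D$. This gives at most $k$ points of $H$. By item 2, some $D'\in\mathcal D$ contains all of them. Hence $P(H\setminus D')<P(H)/2$, and so $P(H)\le2P(D')\le2\eta$.

Consequently, $\Pr[H\in L]\le2m\eta$ for every fixed set $H$.

**On $\Omega$, Some Set Recurs.** Let $D$ witness $\Omega$. Keeping every second index, we obtain $M$ indices $i$ with $Y_i\in D$, no two of them consecutive. Place them in order on the leaves of a complete $K$-ary tree of depth $d+1$. Associate with each node the smallest interval $I$ containing its leaves, and the rank $r(V_I(D))$.

By item 1, ranks do not decrease from parent to child. If every internal node had a child of strictly larger rank, some root-to-leaf path would carry $d+2$ distinct ranks, which is impossible. So some node $I$ has the same rank as all of its $K$ children. By item 1 again, any $H\in\mathcal K(V_I(D))$ belongs to $L(I')$ for each child $I'$. The children are pairwise separated, so $H$ recurs $K$ times.

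**Conclusion.** By (9) and Lemma 7.2,
$$\Pr[R\ge4M\ell]\le2JN^{1/J}\big(2m\eta+8m\alpha(g)\big)\le32JN^{1/J}\,\frac{n(\eta+\alpha(g))}\ell .$$
Applying (8) to $R/(4M)$ gives (2). ∎

## 9 Lower Bounds

The *maximal correlation* $\rho(\xi,\zeta)$ is the supremum of the correlations between functions of $\xi$ and functions of $\zeta$. We use three standard properties; see [Bra05].

* It is at least $\mathrm{mix}(\sigma(\xi),\sigma(\zeta))$.
* It does not increase when $\xi$ and $\zeta$ are processed separately with independent randomness.
* For independent pairs $(\xi_j,\zeta_j)$, it satisfies $\rho((\xi_j)_j,(\zeta_j)_j)=\sup_j\rho(\xi_j,\zeta_j)$.

### 9.1 Proof of Theorem 2.4

For every prime $p\equiv1\pmod4$, there are $(p+1)$-regular graphs of arbitrarily large girth whose eigenvalues, other than the top one, are at most $2\sqrt p$ in absolute value [LPS88]. For each $L\ge1$, take such a graph $G_L$ with $p\ge\max\{17,4L\}$ and girth greater than $2L$. Let $\mathcal X$ be the disjoint union of the vertex sets. Let $\mathcal E$ consist of the vertex sets of all paths in $G_L$ with at most $L$ vertices, for all $L$.

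Suppose that $x,y,z$ lie in this order on such a path. By the girth condition, every member of $\mathcal E$ that contains $x$ and $z$ also contains $y$. So no triple is shattered. Some pairs are shattered, and hence $\mathrm{VC}(\mathcal E)=2$.

Let $Z^L$ be the stationary random walk on $G_L$. By the Markov property and the eigenvalue bound, its past and future at distance $k$ have maximal correlation at most $2^{-k}$. With probability at least $3/4$, the walk does not backtrack during its first $L$ positions. Those positions then form a member of $\mathcal E$ of uniform measure at most $1/4$. Taking $L=n$ gives $\mathbb E\Delta_n\ge9/16$, which proves part 1.

For part 2, choose $L_1<L_2<\cdots$ such that $\delta_n\le2^{-j-2}$ for all $n>L_j$. Run the walks $Z^{L_j}$ independently. At each time $t$, independently choose an index $j$ with probability $2^{-j}$, and let $X_t=Z^{L_j}_t$. This sequence is stationary and has profile $2^{-k}$.

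Let $L_{j-1}<n\le L_j$. With probability at least $3/4$, the first $n$ positions of the $j$th walk form a member of $\mathcal E$. Its measure is at most $2^{-j}/4$. Given the walk, its expected empirical frequency is $2^{-j}$. Hence $\mathbb E\Delta_n\ge\frac9{16}2^{-j}\ge\delta_n$. ∎

### 9.2 Proof of Theorem 2.5

Points are the one-dimensional subspaces of $\mathbb F_q^{d+1}$, and hyperplanes are the $d$-dimensional ones. Along the rightmost path of a shattered tree, each point lies outside the span of the earlier ones, and all of them lie in one hyperplane. This verifies that $\mathrm{Ldim}\le d$.

The following claim is an instance of the bounds for walks between different colors of a high-dimensional expander [DD19].

**Claim 9.1.** *Let $U_1\subset\dots\subset U_d$ be a uniformly random complete flag in $\mathbb F_q^{d+1}$. For disjoint $A,B\subseteq[d]$,*
$$\rho\big((U_i)_{i\in A},(U_i)_{i\in B}\big)\le|A||B|/\sqrt q .$$

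*Proof.* We prove the bound conditionally on the values of any set of other members of the flag. Such a conditioning splits the rest into independent uniform flags in quotient spaces.

Suppose first that $|A|=|B|=1$. Members of different pieces are independent. Within one piece, the Markov property reduces the problem to consecutive dimensions $j-1$ and $j$ in a space of some dimension $e$. The squared maximal correlation is then the second eigenvalue of the walk that goes down one dimension and back up. Write $[s]_q=(q^s-1)/(q-1)$. By the known spectrum of the Grassmann graph [BCN89, Theorem 9.3.3], this eigenvalue is
$$\frac{q\,[j-1]_q\,[e-j]_q}{[j]_q\,[e-j+1]_q}\le\frac1q.$$

The general case follows by induction on $|A|+|B|$ from
$$\rho((\xi,\xi'),\zeta)\le\rho(\xi,\zeta)+\max_x\rho(\xi',\zeta\mid\xi=x).$$
To see this inequality, take functions $f(\xi,\xi')$ and $h(\zeta)$, write
$$\mathrm{Cov}(f,h)=\mathrm{Cov}(\mathbb E[f\mid\xi],h)+\mathbb E\,\mathrm{Cov}(f,h\mid\xi),$$
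and apply Cauchy–Schwarz to the conditional standard deviations. ∎

Take a complete binary tree of depth $d-1$. Give the root a uniformly random hyperplane. Give each child, independently, a uniformly random subspace of codimension one in its parent's subspace. The leaves, read from left to right, are the points $X_1,\dots,X_{2^{d-1}}$. Each is uniform by symmetry, and all lie in the hyperplane at the root.

Fix $t$, and let $u$ be the lowest common ancestor of leaves $t$ and $t+1$. Divide the nodes on the path from the root to the left child of $u$ into two sets.

* $A$ contains the left child of $u$, and the proper ancestors of $u$ at which the path turns right.
* $B$ contains $u$, and the proper ancestors of $u$ at which the path turns left.

The subspaces at these nodes are part of a uniformly random flag. The leaves up to $t$ are generated from the subspaces in $A$. The later leaves are generated from those in $B$, with independent randomness. Claim 9.1 therefore bounds their maximal correlation by $d^2/\sqrt q$. ∎

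**Optimality in Theorem 2.7.** Use this sequence with $n=2^{d-1}$ and $q=2^{6d}$, so that we may take $\alpha(1)=1/n$. Let $F$ consist of the indicators of the $N=2^{\Theta(d^2)}$ hyperplanes. Lemma 5.1 with $g=1$ gives $\mathbb ES^*(f)\le C$ for each $f$, whereas $\max_fS^*(f)\ge n/2$ always. The leading factor in Theorem 2.7 must therefore be at least $2^d/(Cd)=e^{\Omega(\sqrt{\log N})}$.

## Appendix A: Probabilistic Material

**Proof of Lemma 5.1.** We use the quantile coupling of real random variables, as in [Rio17, Chapter 5].

Cut $[n]$ into at most $2n/g$ blocks of length $g$, the last possibly shorter. For fixed $f$, let $U_i\in[-2g,2g]$ be the centered sum over block $i$. Since
$$|\mathrm{Cov}(f(X_s),f(X_t))|\le\min\{4\al" "pha(|t-s|),2\eta\},$$
we have $\sum_i\mathrm{Var}(U_i)\le8n\Lambda(g,\eta)$. Also,
$$S^*(f)\le4g+2\max_j\Big|\sum_{i\le j,\ i\text{ odd}}U_i\Big|+2\max_j\Big|\sum_{i\le j,\ i\text{ even}}U_i\Big|.$$

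Process the blocks of one parity in order. Let $\mathcal G$ be generated by the blocks up to $i-2$ and the auxiliary randomness used so far. The conditional quantile transform, with one fresh uniform variable, produces a variable $U_i'$ that has the law of $U_i$, is independent of $\mathcal G$, and satisfies
$$\mathbb E|U_i-U_i'|=\int_{-2g}^{2g}\mathbb E\big|\Pr[U_i\le u\mid\mathcal G]-\Pr[U_i\le u]\big|\,du\le8g\,\alpha(g).$$
Summed over all blocks and all $f\in F$, these errors are at most $16Nn\alpha(g)$.

For each $f$, the variables $U_i'$ of one parity are independent and centered. By the maximal form of Bernstein's inequality,
$$\Pr\Big[\max_j\Big|\sum_{i\le j}U_i'\Big|\ge\lambda\Big]\le2\exp\Big(-\frac{\lambda^2}{C(n\Lambda(g,\eta)+g\lambda)}\Big),$$
where the sum runs over that parity. A union bound over $F$ and integration in $\lambda$ give the first two terms of the lemma. ∎
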